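# Stubborn learning from realized payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stubborn learner keeps moving her mixed strategy in the same direction when her payoff rises, and turns back when it falls. We study $n$ players with two actions each who observe realized rather than expected payoffs. As the step size vanishes, strategies follow a reflected diffusion with explicit coefficients. In this limit, if a fair coin settles ties between successive payoffs, every action keeps a long-run frequency above $1/16$, and a lone player faces a sharp ceiling of about 72%. We then vary the probability $\theta\in(0,1)$ of continuing after a tie, in games without chance moves where each player's payoffs are all distinct. As $\theta\to0$, two players concentrate on the pure Nash equilibria, if there are any, at rate $1/\log(1/\theta)$. With three or more players, every action profile keeps a frequency bounded away from zero, uniformly in $\theta$.

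## 1 Introduction

The paper asks what stubborn players learn when they have to play their mixed strategies. Under the rule of Laslier and Walliser (2015):

- a player changes the probability of her first action by a small step at each period;
- she repeats the change if her payoff went up, and reverses it if her payoff went down;
- she tosses a coin if her payoff stayed the same.

Laslier and Walliser study 2×2 games in which the players observe their *expected* payoffs. They mention realized payoffs as a more realistic alternative, but do not analyze them. Huck, Normann and Oechssler (2004) had shown that the same principle leads to collusion in Cournot markets. Izquierdo and Izquierdo (2015) found this outcome to be very sensitive to small independent perturbations of the payoffs.

With mixed strategies, the noise is of another kind. It is much larger than the effect of one step, it is correlated across players, and the players control it, since it disappears at pure profiles. Moreover ties, which are exceptional for expected payoffs, now occur all the time. We therefore treat the probability $\theta$ of continuing after a tie as a parameter. The original rule has $\theta=1/2$.

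For the reinforcement rule of Börgers and Sarin (1997), small steps average the noise out and leave a differential equation. Here they do not. The limit is a diffusion, which we compute for every game with two actions per player (Theorem 1). Its drift compares a player's own two actions, and the joint moves that produce cooperation under expected payoffs disappear.

Here are two consequences. Both concern long-run frequencies in the limit of small steps.

With the fair coin, no action is ever abandoned. A lone player who chooses between a sure gain and a sure loss takes the gain about 69% of the time. No decision problem brings this above 72.2% (Theorem 2).

Treating almost every tie as a failure repairs the rule, but only for one or two players. Consider games without chance moves in which each player's payoffs are distinct. As $\theta\to0$, a lone player learns her best action, and two players learn the pure equilibria when these exist. In particular, they defect in the Prisoner's Dilemma. Three players do not learn for any $\theta$, even if each has a dominant action (Theorem 3). This obstacle is specific to the stubborn rule: other payoff-based rules find pure equilibria of generic games with any number of players (Young 2009).

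Diffusion approximations of learning models go back at least to Norman (1972), and scaling limits of persistent random walks are well studied (see Herrmann and Vallois 2010). We use the corrector method of Papanicolaou, Stroock and Varadhan (1977). To our knowledge, the explicit limit for this rule, the ceiling and the threshold between two and three players are new.

Section 2 defines the rule and Section 3 derives the diffusion. Section 4 treats the fair coin. Section 5 treats arbitrary tie probabilities in generic games.

## 2 The learning rule

### 2.1 Framework

There are $n\ge1$ players. Player $i$ chooses $A_i$ with probability $\alpha_i$ and $B_i$ otherwise, independently of the others. Nature may also make an independent move, with a fixed law on a finite set. An *outcome* $z\in Z$ consists of a pure profile $s$ and a move of nature. Its law is $P_\alpha$, and it pays $g_i(z)$ to player $i$.

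The *lottery* $\mu_i(\alpha,\cdot)$ is the law of $g_i(z)$ on the finite range of $g_i$. We write $\partial_i$ for $\partial/\partial\alpha_i$.

### 2.2 Formal definition

Fix $\theta\in(0,1)$ and a step $\varepsilon$ with $1/\varepsilon$ an integer. Strategies are multiples of $\varepsilon$. At period $t$, an outcome $z(t)$ is drawn from $P_{\alpha(t)}$, and player $i$ observes $y_i(t)=g_i(z(t))$. She sets

$$
S_i(t)=\begin{cases}+1&\text{if } y_i(t)>y_i(t-1),\\ -1&\text{if } y_i(t)<y_i(t-1).\end{cases}
$$

In case of a tie, an independent coin gives $S_i(t)=+1$ with probability $\theta$ and $S_i(t)=-1$ otherwise. Her direction $v_i\in\{-1,+1\}$ and her strategy become

$$
v_i(t)=S_i(t)\,v_i(t-1),\qquad \alpha_i(t+1)=H[\alpha_i(t)+\varepsilon v_i(t)],
$$

where $H$ is the projection onto $[0,1]$. Thus $(\alpha(t),z(t),v(t))$ is a finite Markov chain. We write $E_t$ for expectation given the history up to this state. Note that $\alpha(t+1)$ is known at $t$.

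### 2.3 Payoff comparisons

Successive comparisons are dependent, because each payoff enters two of them. Consider a fixed lottery with values $y_1<\dots<y_m$ and probabilities $p_k\ge0$. The expected net number of steps that a player will make in her current direction, having just received $y_k$, obeys

$$
h_k=1+\sum_{l>k}p_lh_l-\sum_{l<k}p_lh_l+(2\theta-1)p_kh_k. \tag{1}
$$

Put

$$
\rho(p)=\frac{1-2\theta p}{1+2(1-\theta)p},\qquad \Pi=\prod_{l=1}^m\rho(p_l).
$$

**Proposition 1.** *We have $-1<\Pi<1/3$. System (1) has the unique solution*

$$
h_k=\frac{G_{k-1}}{1+2(1-\theta)p_k},\qquad\text{where } G_k=\frac{2}{1+\Pi}\prod_{l\le k}\rho(p_l). \tag{2}
$$

*Its mean is $M=\sum_kp_kh_k=(1-\Pi)/(1+\Pi)>1/2$.*

**Proof.** All factors lie in $(-1,1]$, so $\Pi>-1$. A negative factor requires $p>1/2$, so there is at most one. Hence either $\Pi\le0$ or all factors are positive. In the second case $\Pi<1/3$, because $\rho(p)<1/(1+2p)$ for $p>0$ and $\prod_l(1+2p_l)\ge3$.

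Given a solution, define $G_k=1+\sum_{l>k}p_lh_l-\sum_{l\le k}p_lh_l$. Equation (1) reads $h_k=G_{k-1}-2(1-\theta)p_kh_k$. Therefore $G_k=G_{k-1}-2p_kh_k=\rho(p_k)G_{k-1}$. Since $G_0=1+M$ and $G_m=1-M$, we get $G_0=2/(1+\Pi)$, and the formulas follow. A square linear system with at most one solution has exactly one. **QED**

Applied to $\mu_i(\alpha,\cdot)$, this gives functions $h_i(\alpha,y)$ and $M_i(\alpha)$ that are smooth on the closed cube $[0,1]^n$. Define

$$
a_i=M_i-\tfrac12,\qquad \beta_i=-\sum_yh_i(\alpha,y)\,\partial_i\mu_i(\alpha,y),\qquad b_i=\partial_ia_i+\beta_i .
$$

Since $\mu_i$ is affine in $\alpha_i$, and by the product rule,

$$
\beta_i=E[h_i\mid B_i]-E[h_i\mid A_i],\qquad b_i=\sum_y\mu_i(\alpha,y)\,\partial_ih_i(\alpha,y). \tag{3}
$$

Thus $-h_i$ plays the role of a utility function. It depends only on the ranking of the payoffs and on their current probabilities.

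## 3 System evolution

Throughout this section, the game and $\theta$ are fixed.

### 3.1 Evolution of the directions

**Proposition 2.** *Let $\phi(\alpha,z,v)$ be smooth in $\alpha$. Let $\bar\phi(\alpha)$ be its mean when $z$ has law $P_\alpha$ and $v$ is independent and uniform on $\{-1,+1\}^n$. For every $T$ and any initial states,*

$$
\varepsilon^2\max_{t\le T/\varepsilon^2}\Big|\sum_{u<t}\big[\phi(\alpha(u),z(u),v(u))-\bar\phi(\alpha(u))\big]\Big|\longrightarrow0
$$

*in probability as $\varepsilon\to0$.*

**Proof.** Let $K_\alpha$ be the transition matrix of $\xi=(z,v)$ when the strategies are frozen at $\alpha$. The signs $S_i$ do not depend on $v$, so the product of $P_\alpha$ and the uniform law is invariant.

Some outcome $z^*$ has probability at least $1/|Z|$. If it occurs twice in a row, all players toss their coins. Hence, from any state, each state $(z^*,v)$ is reached in two periods with probability at least $|Z|^{-2}\min(\theta,1-\theta)^n$. The invariant law is therefore unique.

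It follows that $\psi_\alpha-K_\alpha\psi_\alpha=\phi(\alpha,\cdot)-\bar\phi(\alpha)$ has a unique solution of mean zero. This solution is smooth in $\alpha$ by Cramer's rule. Since $\alpha$ moves by $O(\varepsilon)$ per period, the term of index $u$ in the sum equals

$$
\psi_{\alpha(u)}(\xi(u))-E_u\,\psi_{\alpha(u+1)}(\xi(u+1))+O(\varepsilon).
$$

The sum is thus a martingale with bounded increments, plus $O(1+\varepsilon t)$. Doob's inequality concludes. **QED**

### 3.2 Evolution of the strategies

**Theorem 1.** *Let $\varepsilon\to0$, and suppose that $\alpha(0)$ converges in law. Then the process $\tau\mapsto\alpha(\lfloor\tau/\varepsilon^2\rfloor)$ converges in law to the diffusion on $[0,1]^n$, normally reflected at the borders, with generator*

$$
Lf=\sum_i\big[\partial_i(a_i\partial_if)+\beta_i\partial_if\big]=\sum_i\big[a_i\partial_i^2f+b_i\partial_if\big].
$$

**Proof.** Let $\ell_i(t)=\alpha_i(t+1)-\alpha_i(t)-\varepsilon v_i(t)$. This term equals $\varepsilon$ when player $i$ is blocked at $0$, equals $-\varepsilon$ when she is blocked at $1$, and vanishes otherwise. Consider the corrected strategy

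$$
W_i(t)=\alpha_i(t)+\varepsilon v_i(t)\,h_i(\alpha(t),y_i(t)).
$$

*Drift.* Equation (1) says that

$$
E_t\big[S_i(t+1)\,h_i(\alpha(t+1),y_i(t+1))\big]=h_i(\alpha(t+1),y_i(t))-1. \tag{4}
$$

Consequently,

$$
\begin{aligned}
E_t[W_i(t+1)-W_i(t)]&=\ell_i(t)+\varepsilon v_i(t)\big[h_i(\alpha(t+1),y_i(t))-h_i(\alpha(t),y_i(t))\big]\\
&=\ell_i+\varepsilon^2\sum_jv_iv_j\,\partial_jh_i+O\Big(\varepsilon\sum_j|\ell_j|+\varepsilon^3\Big).
\end{aligned}\tag{5}
$$

In the sense of Proposition 2, the terms with $j\ne i$ have mean zero. By (3), the term with $j=i$ has mean $b_i$.

*Borders.* By (5), the expected increment of the bounded quantity $\sum_i(W_i-\frac12)^2$ is $-\sum_i|\ell_i|+O(\varepsilon^2)$. Hence $\sum_{t\le T/\varepsilon^2}\sum_i|\ell_i(t)|$ has bounded expectation. The error terms in (5) therefore have a total of expected size $O(\varepsilon)$.

*Fluctuations.* The martingale increment of $W_i$ is $\varepsilon v_i(t)$ times the centered version of the random variable in (4). The conditional covariance of the increments of $W_i$ and $W_j$ is thus

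$$
\varepsilon^2v_iv_j\,c_{ij}(\alpha(t),z(t))+O(\varepsilon^3),
$$

where $c_{ij}$ is smooth in $\alpha$ and does not depend on $v$. For $i\neq j$, the mean of $v_iv_jc_{ij}$ is zero. For $i=j$, since $S_i^2=1$, it is

$$
E[h_i^2]-E[(h_i-1)^2]=2M_i-1=2a_i.
$$

*Limit.* By Proposition 2, in rescaled time,

$$
\alpha_i(\tau)=\alpha_i(0)+\int_0^\tau b_i(\alpha)\,d\tau'+N_i(\tau)+\sum_{t<\tau/\varepsilon^2}\ell_i(t)+o(1),
$$

uniformly on bounded intervals, in probability. Here $N$ is a martingale with jumps $O(\varepsilon)$ and predictable brackets $\mathbf 1_{i=j}\int_0^\tau2a_i(\alpha)\,d\tau'+o(1)$. Such martingales are tight, and their limit points are continuous martingales with the limiting brackets (Jacod and Shiryaev 2003, Chapters VI and IX).

The sum of the $\ell_i$ is exactly the Skorokhod reflection term on $[0,1]$, and the reflection map is Lipschitz for the uniform norm (Kruk et al. 2007). So $\alpha$ is tight, and every limit point solves

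$$
d\alpha_i=b_i\,d\tau+\sqrt{2a_i}\,dw_i+\text{reflection},
$$

with independent Brownian motions $w_i$. A normally reflected equation with Lipschitz coefficients in a bounded convex domain has a unique solution (Tanaka 1979). **QED**

### 3.3 Long-run frequencies

It is convenient to unfold the cube onto the torus $(\mathbb R/2\mathbb Z)^n$. We extend $a_i$ evenly in all variables. We extend $\beta_i$ oddly in $\alpha_i$ and evenly in the others. Then $a_i$ is Lipschitz and $\beta_i$ is bounded. We use two facts about elliptic equations.

- *Regularity* (Bogachev, Krylov and Röckner 2001). Suppose the $a_i$ are Lipschitz and positive and the $b_i$ are bounded. A finite measure that integrates $Lf$ to zero for all smooth $f$ has a continuous density $\pi\in W^{1,2}$. This density is a weak solution of

$$
\sum_i\partial_i(a_i\partial_i\pi-\beta_i\pi)=0. \tag{6}
$$

- *Harnack's inequality* (Gilbarg and Trudinger 2001, Section 8.8). Suppose $c\le a_i\le1/c$ and $|\beta_i|\le1/c$ on a connected open set $U$. A nonnegative solution of (6) satisfies $\max_K\pi\le C\min_K\pi$ on each compact $K\subset U$, where $C$ depends only on $c$, $U$ and $K$.

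**Proposition 3.** *The diffusion has a unique invariant law. It has a continuous positive density $\pi$, whose even extension solves (6). Under any stationary laws of the learning process, the law of $\alpha$ converges to $\pi$ as $\varepsilon\to0$. If $\beta_i/a_i=\partial_i\Phi$ for all $i$, then $\pi$ is proportional to $e^\Phi$.*

**Proof.** Start the learning process from stationary laws. By Theorem 1, every limit point of the laws of $\alpha$ is invariant for the diffusion.

An invariant law gives no mass to the borders, by the occupation formula and $a_i>0$. By Itô's formula it satisfies

$$
E[Lf]=0\quad\text{whenever $f$ is smooth and $\partial_if=0$ on }\{\alpha_i=0\}\cup\{\alpha_i=1\}\text{ for all }i. \tag{7}
$$

Averaging a test function over the reflections shows that the even extension of the law integrates $Lf$ to zero for every smooth $f$ on the torus. The two facts above give a continuous positive density. Two distinct invariant laws would yield two mutually singular ones, which positivity excludes.

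Finally, if $\beta_i/a_i=\partial_i\Phi$, write $\pi=ue^\Phi$ and test (6) against $u$. This gives $\sum_i\int a_ie^\Phi(\partial_iu)^2=0$, so $u$ is constant. **QED**

We call $\int P_\alpha(s)\pi(\alpha)\,d\alpha$ the *frequency* of the profile $s$, and $\int\alpha_i\pi(\alpha)\,d\alpha$ the frequency of $A_i$. By the ergodic theorem for finite chains, these are the limits as $\varepsilon\to0$ of the long-run frequencies of actual play, whatever the initial state.

## 4 The fair coin

In this section $\theta=1/2$. Chance moves are allowed.

### 4.1 Properties of the coefficients

Now $\rho(p)=(1-p)/(1+p)$, so that

$$
M=\tanh\Big(\sum_k\operatorname{artanh}p_k\Big)\in[\tanh1,\,1],\qquad h_k=\frac{G_{k-1}+G_k}2 .
$$

Hence $0.26<a_i\le1/2$. The $h_k$ are nonincreasing and lie in $[1-M,1+M]$. When all the $p_k$ are small, $h$ is nearly proportional to $e^{-2F}$, where $F$ is the distribution function of the lottery. The player then behaves as if she had exponential utility for the *rank* of her payoff.

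Define

$$
\kappa(x)=\frac{2(1+e^{-2x})}{2-x-3xe^{-2x}},\qquad 0\le x\le1.
$$

**Proposition 4.** *For every game and every player:*

*(i) $|\beta_i|\le2$ and $|b_i|\le8.1\,a_i$;*

*(ii) $\beta_i\le\kappa(\alpha_i)\,a_i$.*

**Proof.** We omit the index $i$ on the coefficients. By continuity, we may take $\alpha$ in the interior of the cube.

(i) By (3), $|\beta|\le2M$. If the lottery is degenerate in the interior, then $M$ is constant. Otherwise $\partial M/\partial p_k=(1-M^2)/(1-p_k^2)$, which lies in $[1-M^2,1]$ because $p_k\le M$. Since $\partial_i\mu_i$ is a difference of two probability vectors, $|\partial_ia|\le M^2$.

Finally, $2M+M^2\le8.1(M-\frac12)$ on $[0.76,1]$. By convexity it suffices to check this at the two endpoints.

(ii) Put $x=\alpha_i$. Let $\gamma$ be the piecewise linear function on $[0,1]$ with $\gamma(p_1+\dots+p_k)=G_k/G_0$. Thus $\gamma(0)=1$ and $\gamma(1)=\Pi$, and the slope on the $k$th piece is $-(1+\Pi)h_k$. Put $w=\gamma(1-x)$.

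Since $h$ is nonincreasing, $\beta$ is largest, for a given lottery, when $A_i$ accounts for its top fraction $x$. Therefore

$$
(1+\Pi)\beta\le\frac{1-w}{1-x}-\frac{w-\Pi}{x},\qquad (1+\Pi)a=\frac{1-3\Pi}2. \tag{8}
$$

Consider a piece of length $p$ and a number $u\le p$. Over its first $u$ units, $\gamma$ is multiplied by $1-2u/(1+p)\ge\rho(u)$. Over its last $u$ units, $\gamma$ is multiplied by $(1-p)/(1-p+2u)\le\rho(u)$. Moreover $\rho(u)\rho(u')\ge\rho(u+u')$ and $\rho(u)\le e^{-2u}$. Multiplying over the pieces on each side of $1-x$ gives

$$
w\ge\rho(1-x)=\frac{x}{2-x},\qquad \Pi\le we^{-2x}. \tag{9}
$$

The upper bound that (8) gives for $(1+\Pi)(\beta-\kappa(x)a)$ increases with $\Pi$. We may therefore replace $\Pi$ by $we^{-2x}$ in that bound, which becomes an affine function of $w$.

This function vanishes at $w=x/(2-x)$, by the definition of $\kappa$. At $w=0$ it equals $1/(1-x)-\kappa(x)/2$, which is positive because $(1+2x)e^{-2x}<1$. It is therefore nonpositive for $w\ge x/(2-x)$. **QED**

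### 4.2 Convergence results

Let $\pi^*$ be the probability density on $[0,1]$ proportional to $\exp\int_0^x\kappa$, and let $f^*$ be its mean. Numerically, $f^*\approx0.722$.

**Theorem 2.** *Let $\theta=1/2$.*

*(i) In every game, each action of each player has frequency greater than $1/16$. The density $\pi$ lies between two positive constants that depend only on $n$.*

*(ii) If $n=1$, each action has frequency at most $f^*$. No smaller constant is valid for all decision problems.*

**Proof.** (i) The bounds on $\pi$ follow from Proposition 4(i) and Harnack's inequality on the torus.

For the frequency, put $C=8.1$ and $c=1/C-1/(e^C-1)>0.123$. Define

$$
\phi(x)=\int_0^xe^{C(x-u)}(c-u)\,du .
$$

Then $\phi(0)=\phi(1)=0$, $\phi\ge0$ and $\phi'-C\phi=c-x$. Apply (7) to a primitive of $\phi$ evaluated at $\alpha_i$:

$$
0=E[a_i\phi'+b_i\phi]\ge E[a_i(c-\alpha_i)].
$$

Hence $\frac12E[\alpha_i]\ge0.26\,c$, which gives $E[\alpha_i]>1/16$. The same argument applies to $B_i$.

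(ii) By Propositions 3 and 4, $\pi'/\pi=\beta/a\le\kappa$. So $\pi/\pi^*$ is nonincreasing, and the mean of $\pi$ is at most $f^*$.

Now let $B$ give a sure payoff, and let $A$ give one of $m$ larger payoffs with equal probabilities. There is equality in (8), with $w=x/(2-x)$ and $\Pi/w=\rho(x/m)^m\to e^{-2x}$. Thus $\beta/a\to\kappa$ boundedly as $m\to\infty$, and the frequency of $A$ tends to $f^*$. **QED**

### 4.3 Twin games with two payoff levels

Suppose that all players receive the same payoff, equal to $1$ with probability $p(\alpha)$ and to $0$ otherwise. With $q=p(1-p)$, formula (2) gives

$$
a_i=\frac{1-q}{2(1+q)},\qquad\beta_i=\frac{\partial_ip}{1+q}.
$$

By Proposition 3, for any number of players,

$$
\pi(\alpha)\ \propto\ \exp\Big(\frac4{\sqrt3}\arctan\frac{2p(\alpha)-1}{\sqrt3}\Big).
$$

The density at sure success is only about $11.2$ times the density at sure failure. The case $n=1$, $p=\alpha$ gives the frequency of 69% quoted in the introduction.

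## 5 Generic games

### 5.1 Potential attractors

Call a game *generic* if it has no chance move and each player's $2^n$ payoffs are distinct. Its pure Nash equilibria are strict.

The probabilities in each player's lottery are then the numbers $P_\alpha(s)$, in some order. So all the $a_i$ equal the same function

$$
a=\frac{1-3\Pi}{2(1+\Pi)},\qquad \Pi=\prod_s\rho(P_\alpha(s)).
$$

Only the rankings of the payoffs matter, and there are finitely many rankings. All constants in this section therefore depend only on $n$. We write $X\asymp Y$ when $X/Y$ lies between two such positive constants.

The inequalities $-1<\Pi<1/3$ remain true for $\theta=0$ and $\theta=1$, unless $\alpha$ is a corner. Hence, away from the corners, the coefficients are bounded and $a$ is bounded away from zero, uniformly in $\theta$. Only corners can attract the system.

### 5.2 Evolution at a corner

Relabel the actions so that the corner is $\alpha=0$. Write $|\alpha|=\sum_i\alpha_i$, and let $r$ be the Euclidean norm of $\alpha$. Let $e_i=+1$ if player $i$ gains by deviating from the corner, and $e_i=-1$ if she loses.

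**Proposition 5.** *(i) For $\theta$ and $r$ small,*

$$
a=\frac{\theta+|\alpha|}2\big(1+O(\theta+r)\big),\qquad \beta_i=\frac{e_i-1}2+O(\theta+r),\qquad b_i=\frac{e_i}2+O(\theta+r).
$$

*(ii) For $1-\theta$ and $r$ small, $a\ge1$ and $b\cdot\alpha/a\ge-1-O(r)$.*

**Proof.** To first order, the corner profile has probability $1-|\alpha|$, its neighbors have probabilities $\alpha_i$, and the other profiles have probability zero. Also $\rho(p)=1-2p+O(p^2)$.

(i) Formula (2) is smooth in $(\theta,\alpha)$ near $(0,0)$, and

$$
3\Pi=1-\tfrac43(\theta+|\alpha|)+O((\theta+r)^2).
$$

This gives the expansion of $a$, and $\partial_ia=\frac12+O(\theta+r)$. At $(0,0)$, formula (2) gives $h=3/2$ for payoffs below the corner payoff, and $h=1/2$ for all the others. Now apply (3).

(ii) Put $\eta=1-\theta$. The function $D=1+\Pi$ is smooth in $(\eta,\alpha)$, and

$$
D=4(\eta+|\alpha|)+O((\eta+r)^2).
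$$

Since $a=2/D-3/2$, we get $a\ge1$ and

$$
\frac{\alpha\cdot\nabla a}{a}=-\frac{|\alpha|}{\eta+|\alpha|}+O(r).
$$

Finally $|h|\le2/D$, so $\beta_i/a=O(1)$. **QED**

For $0<r<1$, let $m(r)$ and $J(r)$ be the integrals of $\pi$ and of $a\pi$ over the points of the cube at distance $r$ from the corner. Thus $m$ is the density of that distance.

**Proposition 6.** *For almost every $r\in(0,1)$, the ratio $J'(r)/J(r)$ lies between the minimum and the maximum, over the points at distance $r$, of*

$$
Q=\frac1r\Big(n-1+\frac{b\cdot\alpha}a\Big).
$$

**Proof.** Take a radial function $f(r)$ whose derivative is smooth with compact support in $(0,1)$. It is admissible in (7), and $Lf=a(f''+Qf')$. Since $f'$ is an arbitrary test function, $J$ is locally absolutely continuous, and $J'(r)$ is the integral of $Qa\pi$ over the points at distance $r$. **QED**

For $\theta$ and $r$ small, Proposition 5(i) gives

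$$
Q=\frac1r\Big(n-1+\frac{\sum_ie_i\alpha_i}{\theta+|\alpha|}\Big)+O(1). \tag{10}
$$

This formula explains the threshold. Near an equilibrium, and for $r\gg\theta$, we have $Q\approx(n-2)/r$. So $J$ behaves like $r^{n-2}$ and $m$ like $r^{n-3}$, which is integrable at $0$ exactly when $n\ge3$.

### 5.3 Convergence results

**Theorem 3.** *Consider a generic game.*

*(i) If $n=1$ and $0<\theta\le1/2$, the frequency of the inferior action is $\asymp\theta\log(1/\theta)$.*

*(ii) If $n=2$, a pure Nash equilibrium exists and $0<\theta\le1/2$, the total frequency of the profiles that are not equilibria is $\asymp1/\log(1/\theta)$. Each pure equilibrium has a frequency bounded below by a positive constant.*

*(iii) If $n\ge3$, or if $n=2$ and there is no pure equilibrium, then for all $\theta\in(0,1)$ every profile has frequency at least $c_n$. The constant $c_n>0$ depends only on $n$.*

**Proof.** We fix a small radius $\delta$, and then $\theta_0<\delta^2$, so that Proposition 5 applies for $r\le\delta$ whenever $\theta<\theta_0$ or $\theta>1-\theta_0$. For $\theta\in[\theta_0,1-\theta_0]$, Harnack's inequality on the whole torus gives $\pi\asymp1$, and all claims hold. We consider the remaining values of $\theta$.

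*One player.* Let $\alpha$ be the probability of the inferior action. By Proposition 5(i), applied at both ends of the interval,

$$
\frac{\pi'}{\pi}=\frac\beta a=-\frac2{\theta+\alpha}+O(1)\quad\text{on }[0,1].
$$

Hence $\pi\asymp\theta/(\theta+\alpha)^2$, and the mean of $\alpha$ is $\asymp\theta\log(1/\theta)$. This proves (i).

*Away from the corners.* From now on $n\ge2$. Let $\lambda$ be the value of $\pi$ at the center of the cube. The torus remains connected when small balls around the corners are removed. Harnack's inequality therefore gives, uniformly in $\theta$,

$$
\pi\asymp\lambda\quad\text{at all points at distance at least $\delta/2$ from every corner.} \tag{11}
$$

In particular, every profile has frequency at least $c\lambda$, and $J(\delta)\asymp\lambda$ at each corner. It remains to compare $\lambda$ with the mass of each *corner ball* $\{r\le\delta\}$.

*A bound for every corner.* By (10) or Proposition 5(ii), $Q\ge(n-2)/r-C$. Proposition 6 then gives

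$$
J(r)\le C\lambda r^{n-2}\qquad(r\le\delta).
$$

If $\theta>1-\theta_0$, then $m\le J$, so every corner ball has mass $O(\lambda)$. If $\theta<\theta_0$, then $a\asymp\theta+r$, so

$$
m(r)\le\frac{C\lambda r^{n-2}}{\theta+r}. \tag{12}
$$

For $n\ge3$, the mass is again $O(\lambda)$. The total mass is $1$, so $\lambda\ge c$. This proves (iii) for $n\ge3$, and also for $n=2$ when $\theta>1-\theta_0$. Only the case $n=2$, $\theta<\theta_0$ is left.

*Two players, at an equilibrium corner.* Here $e_1=e_2=-1$, and (10) becomes

$$
Q=\frac{\theta}{r(\theta+|\alpha|)}+O(1).
$$

Thus $|J'/J|\le\theta/r^2+C$, whose integral over $[\theta,\delta]$ is bounded. Hence $J\asymp\lambda$ and $m\asymp\lambda/r$ on that interval. Together with (12), this shows that the corner ball satisfies

$$
\int_0^\delta m(r)\,dr\asymp\lambda\log(1/\theta),\qquad\int_0^\delta r\,m(r)\,dr=O(\lambda). \tag{13}
$$

*Two players, at any other corner.* We show that the mass is $O(\lambda)$. Suppose without loss of generality that $e_2=+1$, and use polar coordinates $(r,\varphi)$. The operator

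$$
L_0=\tfrac12|\alpha|\,\Delta+\tfrac12\,e\cdot\nabla
$$

sends functions homogeneous of degree one to functions of $\varphi$ alone. We have

$$
L_0r=\frac{|\alpha|+e\cdot\alpha}{2r}\ge\sin\varphi,\qquad L_0(-r\cos2\varphi)\Big|_{\varphi=0}=\frac{3-e_1}2\ge1.
$$

By continuity, for a small fixed $\eta\in(0,1/3)$, the function $f=r(1-\eta\cos2\varphi)$ satisfies $L_0f\ge2c>0$ on the whole quadrant. Moreover $\Delta f=(1+3\eta\cos2\varphi)/r$ lies between $0$ and $2/r$, and $\nabla f$ is bounded. Proposition 5(i) therefore gives

$$
Lf\ge L_0f-C(\theta+r)\ge c\qquad(0<r\le\delta),
$$

provided $\delta$ was chosen small enough. The function $f$ and the constants here do not depend on $\delta$.

Multiply $f$ by a smooth radial cutoff equal to $1$ for $r\le\delta/2$ and to $0$ for $r\ge\delta$. The product $F$ is even in each variable. It belongs to $W^{2,1}$ on the torus, since its second derivatives are $O(1/r)$. For fixed $\theta$ the density $\pi$ is bounded, so $E[LF]=0$ by mollification. Consequently,

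$$
c\int_{r\le\delta/2}\pi\ \le\ C\int_{\delta/2\le r\le\delta}\pi\ =\ O(\lambda),
$$

by (11).

*Conclusion for two players.* If there is no pure equilibrium, the total mass is $O(\lambda)$. Then $\lambda\ge c$, which completes (iii).

If there is a pure equilibrium, (13) gives $\lambda\asymp1/\log(1/\theta)$. Each equilibrium ball then has mass at least $c$, so each equilibrium has a frequency bounded below.

Within an equilibrium ball, another profile is played with probability at most $|\alpha|\le\sqrt2\,r$. By (13), such play has frequency $O(\lambda)$. The rest of the square has mass $O(\lambda)$. The profiles that are not equilibria thus have total frequency $O(\lambda)$, and at least $c\lambda$ by (11). This proves (ii). **QED**

**Remark 1.** In a generic Prisoner's Dilemma, the frequency of mutual defection tends to $1$ as $\theta\to0$, whereas the players of Laslier and Walliser move toward cooperation. In a generic coordination game both equilibria survive, whichever is payoff dominant or risk dominant.

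**Remark 2.** Part (iii) needs the players to affect one another. If each payoff depends only on the player's own action, the game is not generic, and part (i) applies to each player separately.

**Remark 3.** The order of limits is part of the statements: first $t\to\infty$, then $\varepsilon\to0$, and only then $\theta\to0$. We make no claim for $\theta=0$ itself, or when $\theta$ vanishes together with $\varepsilon$. Ties then need not separate the players' directions fast enough for Proposition 2 to hold.

## 6 References

Bogachev, V. I., N. V. Krylov and M. Röckner (2001): On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions, *Communications in Partial Differential Equations* 26.

Börgers, T. and R. Sarin (1997): Learning through reinforcement and replicator dynamics, *Journal of Economic Theory* 77.

Gilbarg, D. and N. S. Trudinger (2001): *Elliptic Partial Differential Equations of Second Order*, Springer.

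Herrmann, S. and P. Vallois (2010): From persistent random walk to the telegraph noise, *Stochastics and Dynamics* 10; arXiv:0810.0650.

Huck, S., H.-T. Normann and J. Oechssler (2004): Through trial and error to collusion, *International Economic Review* 45.

Izquierdo, S. S. and L. R. Izquierdo (2015): The "Win-Continue, Lose-Reverse" rule in oligopolies: robustness of collusive outcomes, *Advances in Complex Systems* 18.

Jacod, J. and A. N. Shiryaev (2003): *Limit Theorems for Stochastic Processes*, second edition, Springer.

Kruk, Ł., J. Lehoczky, K. Ramanan and S. Shreve (2007): An explicit formula for the Skorokhod map on $[0,a]$, *Annals of Probability* 35.

Laslier, J.-F. and B. Walliser (2015): Stubborn learning, *Theory and Decision* 79.

Norman, M. F. (1972): *Markov Processes and Learning Models*, Academic Press.

Papanicolaou, G. C., D. Stroock and S. R. S. Varadhan (1977): Martingale approach to some limit theorems, in *Papers from the Duke Turbulence Conference*, Duke University.

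Tanaka, H. (1979): Stochastic differential equations with reflecting boundary condition in convex regions, *Hiroshima Mathematical Journal* 9.

Young, H. P. (2009): Learning by trial and error, *Games and Economic Behavior* 65.
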